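\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BE}{\mathbb{E}}

\title{Logarithmic energy distances as sums of squares for Hilbert-valued random elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The logarithmic energy distance compares two distributions on a real separable Hilbert space by means of the kernel $(x,y)\mapsto\log\|x-y\|$. Henze and Jim\'enez-Gamero proved that it is nonnegative and vanishes only if the two distributions agree. We give an elementary proof under the same hypotheses. One algebraic identity and the series for $\log(1-u)$ write the distance as a sum of squared differences of moments of bounded random variables. Nonnegativity can be read off from this formula, and the case of equality follows from the Weierstrass approximation theorem. The proof needs no Gaussian kernels, no integral transforms and no theory of positive definite kernels. It also represents the logarithmic Gini covariance as a sum of between-group variances.
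\end{abstract}

\section{Introduction}\label{secintro}

In what follows, $\mathbb H$ is a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $X,X',Y,Y'$ be independent random elements of $\mathbb H$, where $X,X'$ have distribution $P$ and $Y,Y'$ have distribution $Q$. Henze and Jim\'enez-Gamero \cite{HJG} study the logarithmic energy distance
\begin{equation}\label{eqE0}
{\cal E}_0(X,Y)=2\BE\log\|X-Y\|-\BE\log\|X-X'\|-\BE\log\|Y-Y'\|.
\end{equation}
Their main result \cite[Theorem~2.1]{HJG} states that, if the three logarithms are integrable, then ${\cal E}_0(X,Y)\ge0$, with equality exactly when $P=Q$. The consistency of their $k$-sample test depends on this property.

For $\mathbb H=\mathbb R^d$, the result belongs to potential theory; see Mattner \cite{Mat} and Cegrell, Ko{\l}odziej and Levenberg \cite{CKL}. The Hilbert-space proof in \cite{HJG} has two stages. Frullani's integral first writes ${\cal E}_0$ as a mixture of squared maximum mean discrepancies of Gaussian kernels. One must then show that these discrepancies are nonnegative and separate distributions. Guella \cite{Gu21} follows the same plan for Bernstein functions of $\|x-y\|^2$ that are finite at zero. The separation property of Gaussian kernels on $\mathbb H$ was established by Guella \cite{Gu20}, Wynne and Duncan \cite{WD}, and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD}. The shortest proof of it that we know, used in both \cite{ZGD} and \cite{HJG}, passes to the kernel mean embedding, reweights the measures and applies the uniqueness theorem for Laplace transforms.

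The aim of this note is to replace both stages by a direct computation. It starts from the identity
\begin{equation}\label{eqalg}
(1+\|x\|^2)(1+\|y\|^2)-\|x-y\|^2=\|x\|^2\|y\|^2+1+2\langle x,y\rangle ,
\end{equation}
whose right-hand side is the inner product of $(\|x\|^2,1,\sqrt2\,x)$ and $(\|y\|^2,1,\sqrt2\,y)$. Up to terms that cancel in \eqref{eqE0}, it turns $\log\|x-y\|^2$ into $\log(1-u)$, where $u\in[0,1]$ is an inner product of unit vectors. Expanding in powers of $u$ gives a sum of squares, from which both assertions follow.

The ingredients are not new. Identity \eqref{eqalg} is a form of the classical distance formula for stereographic projection. Hardy and Kuijlaars \cite{HK} use that formula to move logarithmic energies from the plane to the Riemann sphere, where they quote strict positivity from \cite{CKL}. Power series in an inner product with nonnegative coefficients go back at least to Schoenberg \cite{Sch}. Expanding such series into monomials and applying the Stone--Weierstrass theorem is the method of Steinwart \cite{St} and of Christmann and Steinwart \cite{CS} for continuous kernels on compact sets. The final passage from finite-dimensional projections to $\mathbb H$ is standard and occurs also in \cite{ZGD,HJG}. Our contribution is the observation that these devices together handle the singular kernel on the whole of $\mathbb H$, with no truncation and no compactness assumption. We have not found this argument in the literature.

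Section~\ref{secenergy} contains the complete proof, Section~\ref{secgini} applies it to the $k$-sample problem, and Section~\ref{secremarks} closes with some remarks.

\section{The logarithmic energy distance as a sum of squares}\label{secenergy}

As in \cite{HJG}, the only assumption is
\begin{equation}\label{eqmom}
\BE\bigl|\log\|X-X'\|\bigr|<\infty,\qquad
\BE\bigl|\log\|Y-Y'\|\bigr|<\infty,\qquad
\BE\bigl|\log\|X-Y\|\bigr|<\infty .
\end{equation}
In particular, the three distances are almost surely positive.

Fix an orthonormal basis $e_1,e_2,\ldots$ of $\mathbb H$, continued by zero vectors if the dimension is finite. Put $w(x)=1+\|x\|^2$ and
\[
f_{-1}(x)=\frac{\|x\|^2}{w(x)},\qquad
f_0(x)=\frac1{w(x)},\qquad
f_j(x)=\frac{\sqrt2\,\langle x,e_j\rangle}{w(x)},\quad j\ge1 .
\]
For an ordered tuple $I=(i_1,\ldots,i_n)$ of integers $\ge-1$, with repetitions allowed, write $|I|=n$ and $f_I=f_{i_1}\cdots f_{i_n}$.

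\begin{theorem}\label{thmmain}
If \eqref{eqmom} holds, then
\begin{equation}\label{eqsos}
{\cal E}_0(X,Y)=\sum_{n=1}^\infty\frac1{2n}\sum_{|I|=n}\bigl(\BE f_I(X)-\BE f_I(Y)\bigr)^2 .
\end{equation}
Consequently, ${\cal E}_0(X,Y)\ge0$, with equality if and only if $P=Q$.
\end{theorem}

\begin{proof}
By \eqref{eqalg} and Parseval's identity,
\begin{equation}\label{equ}
u(x,y):=1-\frac{\|x-y\|^2}{w(x)w(y)}=\sum_{i\ge-1}f_i(x)f_i(y).
\end{equation}
The right-hand side of \eqref{eqalg} is at least $(1-\|x\|\|y\|)^2$. Hence, for $x\ne y$, we have $0\le u(x,y)<1$ and
\begin{equation}\label{eqlog}
2\log\|x-y\|=\log w(x)+\log w(y)-\sum_{n=1}^\infty\frac{u(x,y)^n}{n}.
\end{equation}

The terms involving $w$ are integrable. Indeed, by \eqref{eqmom} and Fubini's theorem, there is an $a\in\mathbb H$ with $\BE\bigl|\log\|X-a\|\bigr|<\infty$, and
\[
1\le w(X)\le 1+2\|a\|^2+2\|X-a\|^2\le 3w(a)\max\{1,\|X-a\|^2\}.
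\]
Thus $\BE\log w(X)<\infty$, and likewise $\BE\log w(Y)<\infty$. Now take expectations in \eqref{eqlog} for the pairs $(X,Y)$, $(X,X')$ and $(Y,Y')$. Since $u\ge0$, this may be done term by term, and the three resulting series are finite by \eqref{eqmom}. The terms involving $w$ cancel in \eqref{eqE0}, which leaves
\begin{equation}\label{eqseries}
{\cal E}_0(X,Y)=\sum_{n=1}^\infty\frac1{2n}\,\BE\bigl[u(X,X')^n+u(Y,Y')^n-2u(X,Y)^n\bigr].
\end{equation}

Setting $y=x$ in \eqref{equ} gives $\sum_i f_i(x)^2=1$, so $\sum_i|f_i(x)f_i(y)|\le1$ for all $x,y$. Multiplying out the $n$th power of \eqref{equ} therefore gives $u(x,y)^n=\sum_{|I|=n}f_I(x)f_I(y)$, where the absolute values of the terms sum to at most $1$. By dominated convergence and independence,
\begin{equation}\label{eqpower}
\BE\bigl[u(X,Y)^n\bigr]=\sum_{|I|=n}\BE f_I(X)\,\BE f_I(Y),
\end{equation}
and similarly for the other two pairs. Inserting this into \eqref{eqseries} proves \eqref{eqsos}. In particular, ${\cal E}_0(X,Y)$ is nonnegative, and it is zero if $P=Q$.

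Suppose finally that ${\cal E}_0(X,Y)=0$, and let $d\ge1$. By \eqref{eqsos}, the random vectors $(f_0(X),\ldots,f_d(X))$ and $(f_0(Y),\ldots,f_d(Y))$ have the same mixed moments of all orders. They take values in $[-1,1]^{d+1}$, where every continuous function is a uniform limit of polynomials, so they have the same distribution. Since
\[
\pi_dx:=\sum_{j=1}^d\langle x,e_j\rangle e_j=\sum_{j=1}^d\frac{f_j(x)}{\sqrt2\,f_0(x)}\,e_j ,
\]
it follows that $\BE g(\pi_dX)=\BE g(\pi_dY)$ for every bounded continuous $g:\mathbb H\to\mathbb R$. As $d\to\infty$, we have $\pi_dx\to x$ for every $x$, and so $\BE g(X)=\BE g(Y)$. This means that $P=Q$.
\end{proof}

\section{The logarithmic Gini covariance as a sum of variances}\label{secgini}

Consider distributions $P_1,\ldots,P_k$ on $\mathbb H$ and positive weights $p_1,\ldots,p_k$ with sum $1$. Let $X_1,X_1',\ldots,X_k,X_k'$ be independent, where $X_j$ and $X_j'$ have distribution $P_j$. Suppose that every $\log\|X_j-X_r'\|$ is integrable, and denote its mean by $L_{jr}$. The logarithmic Gini covariance of \cite{HJG} is
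\begin{equation}\label{eqclog}
c_{\log}=\sum_{j,r=1}^kp_jp_rL_{jr}-\sum_{j=1}^kp_jL_{jj}.
\end{equation}
The computation of Section~\ref{secenergy} gives the following explicit form of \cite[Corollary~3.2]{HJG}.

\begin{corollary}
With $m_{jI}=\BE f_I(X_j)$ and $\overline m_I=\sum_{j=1}^kp_jm_{jI}$,
\[
c_{\log}=\sum_{n=1}^\infty\frac1{2n}\sum_{|I|=n}\sum_{j=1}^kp_j(m_{jI}-\overline m_I)^2 .
\]
Hence $c_{\log}\ge0$, with equality if and only if $P_1=\cdots=P_k$.
\end{corollary}

\begin{proof}
By \eqref{eqlog} and \eqref{eqpower},
\[
2L_{jr}=\BE\log w(X_j)+\BE\log w(X_r)-\sum_{n=1}^\infty\frac1n\sum_{|I|=n}m_{jI}m_{rI},
\]
and all three terms on the right are finite. The first two cancel in \eqref{eqclog}, and the formula follows from $\sum_jp_jm_{jI}^2-\overline m_I^{\,2}=\sum_jp_j(m_{jI}-\overline m_I)^2$. Thus $c_{\log}=0$ exactly when $m_{1I}=\cdots=m_{kI}$ for every $I$. By Theorem~\ref{thmmain}, this is equivalent to $P_1=\cdots=P_k$.
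\end{proof}

\section{Remarks and open problems}\label{secremarks}

The kernel $u$ has a geometric meaning. If $s(x)=(2x,\|x\|^2-1)/w(x)$ denotes the inverse stereographic projection of $\mathbb H$ into the unit sphere of $\mathbb H\oplus\mathbb R$, then $u(x,y)=\frac12(1+\langle s(x),s(y)\rangle)$. This explains why neither large nor small distances need separate treatment. On the sphere all coordinates are bounded, so their moments determine the distribution even if $\|X\|$ has no finite moment of any positive order. The singularity at $x=y$ becomes the divergence of a series of nonnegative terms, which monotone convergence accommodates.

The proof also shows that the third condition in \eqref{eqmom} follows from the first two; for compactly supported measures on $\mathbb R^d$, compare \cite[Section~3.1]{HK}. The first two conditions make $\log w(X)$ and $\log w(Y)$ integrable, and hence also the series in \eqref{eqlog} for the pairs $(X,X')$ and $(Y,Y')$. Identity \eqref{eqpower} requires no assumption and implies
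\[
2\BE\bigl[u(X,Y)^n\bigr]\le\BE\bigl[u(X,X')^n\bigr]+\BE\bigl[u(Y,Y')^n\bigr].
\]
So $\sum_nu(X,Y)^n/n$ is integrable as well. Therefore $X\ne Y$ almost surely, and $\log\|X-Y\|$ is integrable by \eqref{eqlog}.

Finally, it is asked in \cite{HJG} how far the characterization extends to Banach spaces. Identity \eqref{eqalg} depends on the inner product, and the present argument does not answer that question.

\end{document}
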